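# The price of non-oblivious jobs in fault-tolerant scheduling on a shared channel

Claude

*Autonomous unpublished manuscript*

## Abstract

We study preemptive scheduling of jobs of arbitrary lengths on $m$ crash-prone machines that share a multiple-access channel. A job is *oblivious* if a machine can resume it knowing only how far it has got, and *non-oblivious* if the machine also needs its intermediate state. Klonowski, Kowalski, Mirek and Wong found that both kinds cost the same work without collision detection, and asked whether collision detection separates them. We show that it does, and we determine the gap.

We model a non-oblivious job as a chain of black-box steps on a $b$-bit state, and assume $b\ge 8\log m$. With collision detection and an adaptive adversary, the largest ratio between the optimal work for the two kinds is $\Theta(\log z/\log\log z)$ for $z=\min\{b,m\}$, however long messages may be. Without collision detection the same formula, read as $1$ for small $z$, holds for $z=\min\{c,m\}$, where $c$ is the number of messages that a state fills. Both statements follow from bounds on worst-case work that are tight up to constant factors. The algorithms are deterministic. The lower bounds cover randomized algorithms that never err, and they allow any encoding of checkpoints.

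For $m$ jobs of length $m$ and a non-adaptive adversary with $\lfloor m/2\rfloor$ crashes, we show that the optimal expected work is $\Theta(m^2(1+\log^*\min\{c,m\}))$, provided there is collision detection or a message holds $\lceil\log m\rceil$ bits.

## 1 Introduction

We consider $m$ machines that must perform jobs of total length $L$, the longest of length $\alpha$, while an adversary crashes up to $f$ of them. The machines communicate over a shared channel. The cost of an execution is its work, that is, the number of steps available to machines that have neither crashed nor halted.

Preemption lets one machine continue a job that another has begun. What this requires depends on the job. To continue erasing an array, it is enough to know the position reached. To continue a numerical iteration, one needs the current iterate. Klonowski, Kowalski, Mirek and Wong [12] call these jobs *oblivious* and *non-oblivious*. On a channel without collision detection, with a progress report counted as one transmission, they obtain the same bound for both. In their conclusions they raise the possibility that collision detection makes the distinction matter.

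There is a reason to expect this. With collision detection, many machines can announce together that a piece of a job is done, and the adversary must crash all of them to suppress the news. A full message needs a single sender, whom the adversary can crash. Turning this observation into a lower bound meets two obstacles. First, a state can be spelled out by collisions and silences. Second, checkpoints can be coded. If the exclusive-or of $q$ states is broadcast, then any machine that knows $q-1$ of them learns the remaining one, so one message may help with many jobs. Our lower bound accounts for both.

### 1.1 Previous and related results

The Do-All problem, in which all jobs have unit length, was introduced by Dwork, Halpern and Waarts [5]. Chlebus, Kowalski and Lingas [3] studied it on a shared channel. For $n$ jobs and an adaptive adversary, they showed that the optimal work is $\Theta(n+m\sqrt n)$ with collision detection and $\Theta(n+m\sqrt n+m\min\{f,n\})$ without it. Weaker adversaries are treated in [11]. We take from [3] the idea of groups that transmit together, and the two basic lower bounds of Section 3.1.

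The paper closest to ours is [12]. For preemptive jobs without collision detection, it gives work $L+\mathcal O(m\sqrt L+m\min\{f,L\}+m\alpha)$ against an adaptive adversary. It also gives expected work $\mathcal O(L+m\sqrt L+m\alpha)$ against a non-adaptive one. It considers neither collision detection nor the size of a state. We know of no earlier separation between its two kinds of jobs.

Factors of the form $\log/\log\log$ are familiar for jobs that cannot be checkpointed. The adversary that attacks the least replicated jobs goes back to Kanellakis and Shvartsman [10]. Georgiou, Russell and Shvartsman [8] gave failure-sensitive tight bounds under perfect load balancing, and our procedure Thin is such a balancing scheme. Kalyanasundaram and Pruhs [9] studied redundancy in centralized scheduling, where $\log/\log\log$ and $\log^*$ factors both occur. Chlebus and Kowalski [2] obtained a $\log^*$ factor for randomized Do-All. More recently, Fischer and Gelles [6] studied task completion with short messages in the congested clique. Our task is to determine how much of this cost checkpoints on a shared channel can remove.

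To bound what a transcript reveals about a random function, we use a form of the compression argument of Gennaro and Trevisan [7]. Chung, Ho and Sun [4] applied that argument to chains of oracle calls in massively parallel computation. Our selection of jobs whose machines know little about one another's jobs is analogous to the acyclic subgraph bound for index coding [1].

### 1.2 Our results

Let a state have $b$ bits and a message at most $w$ bits, where $1\le w\le\infty$. Logarithms are binary. Put

$$B=L+m\sqrt L+m\alpha,\qquad c=\max\{1,\lceil b/w\rceil\}.$$

Let $\rho(x)$ be the largest integer $r\ge1$ with $(rm/f)^r\le x$. If there is no such integer, or if $f=0$, let $\rho(x)=1$. For $f=\Theta(m)$ and large $x$ we have $\rho(x)=\Theta(\log x/\log\log x)$. Finally, let

$$D(\kappa)=\alpha\cdot\rho\!\left(\frac{L/\alpha}{\max\{1,\alpha/\kappa\}}\right).$$

This quantity has a simple reading. If a checkpoint takes $\kappa$ rounds, the channel can look after about $\alpha/\kappa$ long jobs. There may be $L/\alpha$ of them, and $D(\kappa)$ is the time needed to remove the excess by replication alone.

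Table 1 gives the optimal work against an adaptive $f$-bounded adversary, in the worst case over inputs with given $L$ and $\alpha$.

| | without collision detection | with collision detection |
|---|---|---|
| oblivious | $B+m\min\{f,L\}$ (cf. [12]) | $B$ |
| non-oblivious, $b\ge8\log m$ | $B+mD(c)+m\min\{f,L\}$ | $B+mD(c)+m\min\{f,D(b)\}$ |

*Table 1. Optimal work up to constant factors. Non-oblivious jobs follow the black-box model of Section 2.5. Unlike [12], we do not track the coefficient of $L$.*

The upper bounds are deterministic, hold for every $b$, and do not require knowledge of $f$. The lower bounds hold for reliable randomized algorithms with unlimited local memory and computation.

As an example, take $\sqrt m$ jobs of length $\sqrt m$, with $m/2$ crashes, collision detection and unbounded messages. The optimal work is:

- $\Theta(m^{3/2})$ for oblivious jobs;
- $\Theta(m^{3/2}\log\log m/\log\log\log m)$ for states of $\lceil8\log m\rceil$ bits;
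- $\Theta(m^{3/2}\log m/\log\log m)$ for states of at least $\sqrt m$ bits.

This answers the question of [12]. Corollary 2 shows that no choice of $L$, $\alpha$ and $f$ gives an asymptotically larger gap.

The table also shows how far the adaptive bound of [12] extends. It holds for all $L$, $\alpha$ and $f$ exactly when a state fits in a bounded number of messages. Theorem 4 shows that this condition is also necessary for the non-adaptive bound.

### 1.3 Paper structure

Section 2 describes the model. Section 3 treats oblivious jobs and presents our algorithm, and Section 4 treats non-oblivious jobs. Section 5 concerns the non-adaptive adversary. Section 6 compares the bounds, and Section 7 concludes. The proofs are self-contained.

## 2 Technical preliminaries

We follow the model of [3, 12]. The formal description of states in Section 2.5 is ours.

### 2.1 Machines

There are $m\ge2$ synchronous machines with identifiers $1,\dots,m$. In each round a machine may first attempt one task and then transmit. Local computation is free, and a machine remembers everything it has computed or heard.

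### 2.2 Communication model

At the end of a round, all operational machines receive the same *feedback*. If exactly one machine transmits, the feedback is its message, a string of at most $w$ bits. Otherwise, a channel with collision detection reports *silence* or *collision*. A channel without collision detection reports the same noise in both cases.

### 2.3 Adversarial model

An $f$-bounded adversary crashes at most $f\le m-1$ machines, and crashes are permanent. An *adaptive* adversary observes the execution. As in [3], it may crash a machine that is about to transmit. A *non-adaptive* adversary fixes the victims and their crash times in advance.

### 2.4 Complexity measure

The *work* of an execution is the number of pairs of a machine and a round such that the machine has neither crashed nor halted before that round. For randomized algorithms we take the expectation.

### 2.5 Jobs and reliability

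Job $a$ is a chain of unit tasks $a_1,\dots,a_{\ell_a}$, and all machines know the lengths $\ell_a$. The jobs are given by a function $H$ with values in $\{0,1\}^b$. The states of job $a$ are

$$s_{a,0}=0^b,\qquad s_{a,i}=H(a,i,s_{a,i-1})\quad(1\le i\le \ell_a).$$

The function $H$ is a black box. In one round a machine may make one *call* $(a,i,s)$, with any $s$, and it privately receives $H(a,i,s)$. We call this a call *for job $a$*. It *performs* task $a_i$ if $s=s_{a,i-1}$. A job is performed once its tasks have been performed in order, in distinct rounds, by any machines. Tasks may be repeated.

Oblivious jobs are the case $b=0$. Bounds on work refer to the worst $H$.

An algorithm is *reliable* if the following holds for every $H$, every outcome of its coins, and every crash pattern that spares some machine: all jobs are performed, and every machine that does not crash halts.

**Fact 1.** *In a reliable algorithm, no machine halts before all jobs are performed.*

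*Proof.* Otherwise, crash all other machines at the moment it halts. ∎

We also record some properties of $\rho$.

**Fact 2.** *The function $\rho$ is non-decreasing, $\rho(2x)\le\rho(x)+1$, and $\rho(x)\le\max\{1,\sqrt x\}$. Hence $D(1)\le\alpha+\sqrt L$, and $D(b+1)\le D(b)+\alpha$ for $b\ge1$.*

*Proof.* The quantity $(rm/f)^r$ at least doubles when $r$ grows by one, and it is at least $r^2$ for $r\ge2$. ∎

### 2.6 The reporting black box

In our algorithms all machines keep the same list MACHINES, which contains every operational machine. A *group* is a set of machines that have been given the same tasks, so that its operational members reach the same state.

A *report* by a group has one of two outcomes. If it *succeeds*, everybody learns the state and knows that the tasks were performed. If it *fails*, all members have crashed, and they are removed from the list. We use two implementations.

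**Solo reports** work on either channel. The state is cut into $c$ pieces. The first listed member of the group transmits the next piece. If nothing is heard, that member is removed from the list and the next member tries the same piece. The report fails if no listed member remains. We call a round in which nothing is heard in this way *wasted*. Each wasted round removes a crashed machine, so an execution has at most $f$ of them.

**Chorus reports** need collision detection. In round $j\le b$, the members transmit if and only if bit $j$ of the state is $1$. In round $b+1$ they all transmit. If this round is silent, the report fails. Otherwise some member was operational throughout, so the pattern of silent rounds spells the state correctly.

All rounds that are not wasted are *regular*. A report takes at most $\kappa$ regular rounds, where $\kappa=c$ for solo reports and $\kappa=b+1$ for chorus reports. An *empty report* omits the state and takes at most one regular round.

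## 3 Oblivious jobs

We begin with two lower bounds that hold for every $b$. We then present an algorithm that matches them when $b=0$. We describe it for general $\kappa$, because Section 4 uses it as well.

### 3.1 Lower bound

The next two lemmas are the bounds of [3], as adapted to long jobs in [12]. We include proofs to show that they hold in our model for every message size. In both proofs we fix $H$ and the coins.

**Lemma 1.** *Every reliable algorithm performs work $\Omega(B)$ in a failure-free execution, even with collision detection.*

*Proof.* The work is at least $L$, and by Fact 1 it is at least $m\alpha$.

Suppose that machine $v$ halts after round $t$. Mark $v$. For each round up to $t$, mark two of its transmitters, or all of them if there are fewer than two. Now crash all unmarked machines at the start. By induction on rounds, the feedback is unchanged, so $v$ still halts after round $t$. At most $2t+1$ machines are marked, so Fact 1 gives $t(2t+1)\ge L$. Thus every machine works for at least $\sqrt{L/3}$ rounds. ∎

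**Lemma 2.** *Without collision detection, an adaptive $f$-bounded adversary can force every reliable algorithm to perform work $\Omega(m\min\{f,L\})$.*

*Proof.* Let $t=\lfloor\min\{f,L\}/8\rfloor$. If $t=0$, apply Lemma 1. Otherwise, define the *quiet run* of a machine as its behaviour in the first $t$ rounds when it hears only noise.

Some task is performed in the quiet runs of at most $mt/L\le m/8$ machines. Crash these machines at the start, and in the first $t$ rounds crash every machine that is about to transmit alone. At least $3m/4$ machines survive and follow their quiet runs, while the task is not performed. By Fact 1, none of these quiet runs halts.

The actual adversary crashes only the lone transmitters of the first $t$ rounds. At least $3m/4-t\ge m/2$ machines then work for $t$ rounds. ∎

### 3.2 Algorithm ThinLad

The algorithm first uses replication, without checkpoints, to reduce the number of unfinished jobs. It then finishes the remaining jobs with checkpoints. The two parts are called Thin and Ladder.

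**Procedure Thin$(A,K)$.** This procedure is called with an integer $A\ge\alpha$, when the unconfirmed jobs have total length $V\le A^2$. It concatenates these jobs into *bundles*, closing a bundle as soon as its length reaches $A$. Every bundle is shorter than $2A$, and there are $u_0\le\lceil V/A\rceil\le A$ bundles.

While more than $K$ bundles are unconfirmed, the procedure runs an *epoch*. Suppose that $u$ bundles are unconfirmed and $M$ machines are listed.

1. The listed machines are split as evenly as possible into $\min\{u,M\}$ groups.
2. Each group receives a different bundle, and its members have $2A$ rounds to perform it.
3. Each group makes an empty report. A successful report confirms the bundle.

**Lemma 3.** *The regular rounds of Thin$(A,K)$ take work $\mathcal O(Au_0+mA\,\rho(u_0/K))$.*

*Proof.* An epoch has at most $3A$ regular rounds, so it suffices to bound the sum of $M$ over all epochs.

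*Case 1: epochs with $u>M$.* Every listed machine either confirms its own bundle or is removed. These epochs contribute at most $u_0+m$ to the sum.

If $f=0$, there is at most one other epoch, and we are done. Otherwise let $r=\rho(u_0/K)+1$ and $\lambda=rm/f$, so that $\lambda^r>u_0/K$. Let $u'$ be the number of bundles unconfirmed after the epoch.

*Case 2: epochs with $u\le M$ and $u'\le u/\lambda$.* After $r$ such epochs fewer than $K$ bundles remain. They therefore contribute at most $rm$.

*Case 3: epochs with $u\le M$ and $u'>u/\lambda$.* Every group has at least $M/(2u)$ members, so the epoch removes at least $u'M/(2u)>M/(2\lambda)$ machines. At most $f$ machines are ever removed, so these epochs contribute at most $2\lambda f=2rm$. ∎

**Procedure Ladder$(k)$.** Here $k$ is a power of $8$. The input consists of at most $k$ bundles, each shorter than $2\alpha$, and a list of at least $3k$ disjoint groups. Each bundle has a *checkpoint*, which is a position and a state known to everybody. It also has a *level*, which starts at $0$.

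The procedure distinguishes computing rounds from reporting rounds. All computing pauses during reports. An *attempt* on a bundle at level $i$ goes as follows.

1. Choose $4^i$ listed groups that are not engaged in another attempt.
2. These groups continue the bundle from its checkpoint for $\kappa k/4^i$ computing rounds. They idle if they reach its end.
3. They report one after another until a report succeeds. A group whose report fails is *struck off* the list.
4. A successful report advances the checkpoint. If all reports fail, the attempt is *lost*.

After $2^{i+3}$ lost attempts at level $i$, the bundle moves to level $i+1$. Every unfinished bundle begins its next attempt in the next computing round. The procedure stops as soon as all its bundles are finished or it has struck off $k$ groups. All choices follow a fixed rule, so the machines agree on them.

Thus a delayed bundle receives both more replicas and more frequent checkpoints. Further delay becomes harder to cause and less harmful.

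**Lemma 4.** *Ladder$(k)$ is well defined and takes $\mathcal O(\alpha+\kappa k)$ regular rounds.*

*Proof.* A bundle that reaches level $i\ge1$ has lost $2^{i+2}$ attempts with $4^{i-1}$ groups each. It thus accounts for $8^i$ struck-off groups. Hence, for every $i\ge0$, at most $k/8^i$ bundles ever make an attempt at level $i$.

In particular, every level in use has $8^i\le k$, so the attempt lengths are integers. Moreover, at most $\sum_i4^ik/8^i\le2k$ groups are needed at any time. More than $2k$ groups are listed until the procedure stops, so step 1 is always possible.

Fix a bundle. Its successful attempts last at most $2\alpha+\kappa k$ computing rounds in total. Its lost attempts last at most

$$\sum_{i\ge0}2^{i+3}\,\frac{\kappa k}{4^i}=16\kappa k$$

computing rounds. One further attempt may be cut short when the procedure stops. So the number $\tau$ of computing rounds is at most $2\alpha+18\kappa k$.

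The number of attempts at level $i$ that reach step 3 is at most

$$\frac{k}{8^i}\cdot\frac{\tau}{\kappa k/4^i}=\frac{\tau}{2^i\kappa}.$$

There are therefore at most $2\tau/\kappa$ successful reports. At most $k$ reports fail. The total number of regular rounds is at most $3\tau+\kappa k$. ∎

Algorithm 1 combines the two procedures.

```
Algorithm 1: ThinLad, with reports of cost κ

Part 1.  J := the least integer J ≥ 0 with (2^J α)^2 ≥ L
         for j = J, J-1, ..., 1:  Thin(2^j α, 2^j α / 8)

Part 2.  Thin(α, max{1, α/κ})

Part 3.  u := the number of bundles left;  if u = 0, halt
         split all m machines evenly into g = min{m, u} groups
         while some bundle is unfinished:
             G := the number of groups not struck off
             if G ≤ 2: perform all unfinished bundles and halt
             k := the largest power of 8 with 3k ≤ G
             run Ladder(k) on k unfinished bundles
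                 (on all of them if there are fewer)
         halt
```

**Theorem 1.** *With either kind of report, ThinLad is reliable and its regular rounds take work $\mathcal O(B+mD(\kappa))$ against an adaptive $f$-bounded adversary.*

*Proof.* A bundle is confirmed only after it has been performed, and only crashed machines are removed. Every epoch and every run of Ladder confirms a bundle or shortens a list. So the algorithm is reliable. We bound the work of each part separately.

*Part 1.* Before the call with $A=2^j\alpha$, the unconfirmed length is at most $A^2$. This holds initially, and the call leaves length at most $(A/8)\cdot2A=(A/2)^2$. Since $u_0/K\le8$, Lemma 3 bounds the work of the call by $\mathcal O(A^2+mA)$. The values of $A$ decrease geometrically and are below $2\sqrt L$. The total is $\mathcal O(L+m\sqrt L)$.

*Part 2.* The unconfirmed length is now at most $\alpha^2$, and $u_0\le2L/\alpha$. Lemma 3 and Fact 2 give work $\mathcal O(L+mD(\kappa))$.

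*Part 3.* Ladder is called only if $u\ge g\ge3$. In that case $k\le u\le\alpha/\kappa$, so by Lemma 4 a run takes $\mathcal O(\alpha)$ regular rounds. Each group has at most $2m/g$ members, and every operational machine belongs to one of the $G$ listed groups. So a run takes work $\mathcal O(\alpha Gm/g)$.

Every run except possibly the last finishes $k$ bundles or strikes off $k$ groups, and $k>G/24$. Hence the sum of $G$ over all runs is $\mathcal O(u+g)$. The case $G\le2$ adds work $\mathcal O(\alpha um/g)$. The total is

$$\mathcal O\big(\alpha(u+g)m/g\big)=\mathcal O(\alpha u+\alpha m)=\mathcal O(L+m\alpha).\qquad ∎$$

On a channel without collision detection we add one rule. If the number of wasted rounds reaches $L$, every machine performs all jobs by itself and halts. The wasted rounds and this rule together cost at most $2m\min\{f,L\}$ work.

For $b=0$, both kinds of report have $\kappa=1$, and $mD(1)\le B$ by Fact 2. Together with Lemmas 1 and 2, this gives the first row of Table 1.

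**Corollary 1.** *For every set of oblivious jobs, the optimal work against an adaptive $f$-bounded adversary is $\Theta(B)$ with collision detection and $\Theta(B+m\min\{f,L\})$ without it.*

## 4 Non-oblivious jobs

We now prove the main lower bound and then show that ThinLad attains it.

### 4.1 Lower bound

We choose $H$ uniformly at random and study the first $T$ rounds of an execution. Call a job of length $\alpha$ *relayed* if it is performed within these rounds, although every machine makes fewer than $\alpha/2$ calls for it within these rounds.

The following lemma says that few jobs can be relayed. It makes no assumption on how information is encoded, or on how crashes depend on $H$.

**Lemma 5.** *Fix an algorithm and its coins. Let $\omega\ge1$, and let $\Phi$ be a set of at most $2^{3\omega}$ feedback values. Let $R\ge1$ be an integer and $T=R\lfloor\alpha/4\rfloor$. Assume that*

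$$b\ge\max\{8\log m,\,256\},\qquad \kappa:=\lceil b/\omega\rceil\ge2,\qquad \alpha\le T\le mb.$$

*Then, with probability at least $1-2^{-b/4}$ over $H$, every execution whose first $T$ feedback values lie in $\Phi$ has fewer than $16R^2\max\{1,\alpha/\kappa\}$ relayed jobs.*

*Proof.* Put $q=\lceil12\omega T/b\rceil+1$. Since $\kappa\ge2$, we have $\omega/b\le2/\kappa$. As $T\le R\alpha/4$, it follows that

$$\frac{8qT}{\alpha}\le2Rq\le2R\left(\frac{6R\alpha}{\kappa}+2\right)\le16R^2\max\{1,\alpha/\kappa\}.$$

So it suffices to show that fewer than $8qT/\alpha$ jobs are relayed.

A sequence of calls has a *gap* in job $a$ if, for some $i\ge2$, it contains the call $(a,i,s_{a,i-1})$ but not the call $(a,i-1,s_{a,i-2})$.

A *script* consists of a sequence $\sigma\in\Phi^T$ and $2q$ pairs $(v,t)$ with $1\le v\le m$ and $1\le t\le T$. To run a script, take its pairs in turn. For each pair, simulate machine $v$ for $t$ rounds with feedback $\sigma$, answering its calls from $H$. The simulation of a machine stops early if it halts or if its behaviour is undefined. A fixed script is thus a deterministic procedure that makes at most $2qT$ adaptive calls to $H$.

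**Claim 1.** *If an execution with feedback in $\Phi$ has at least $8qT/\alpha$ relayed jobs, then the calls of some script have gaps in $q$ distinct jobs.*

*Proof.* Let $X$ be the set of relayed jobs, so $|X|\ge8q$. For $a\in X$, choose a machine $v_a$ that performs the last task of $a$ within the first $T$ rounds. Let $C_a$ be the sequence of all calls of $v_a$ in these rounds. Let $N(a',a)$ be the number of calls for $a$ in $C_{a'}$. Then

$$N(a,a)<\alpha/2\qquad\text{and}\qquad\sum_{a}N(a',a)\le T.$$

Choose a uniformly random set $I\subseteq X$ of size $2q$. Two given distinct jobs both belong to $I$ with probability at most $(2q/|X|)^2$. Therefore

$$\mathbb E\sum_{\substack{a,a'\in I\\ a\ne a'}}N(a',a)\le\left(\frac{2q}{|X|}\right)^2|X|\,T\le\frac{q\alpha}{2}.$$

Fix a set $I$ for which the sum is at most $q\alpha/2$. At least $q$ jobs $a\in I$ then satisfy $\sum_{a'\in I\setminus\{a\}}N(a',a)<\alpha/2$.

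For each such job $a$, the concatenation of the sequences $C_{a'}$ over $a'\in I$ contains fewer than $\alpha$ calls for $a$. It contains the last task of $a$ and misses some earlier task. Hence it has a gap in $a$.

This concatenation is produced by a script. Take the actual feedback as $\sigma$, and pair each $v_a$, for $a\in I$, with the round of the last call in $C_a$. The simulation is faithful because the calls of a machine depend only on its coins, the feedback, and the answers to its own calls. ∎

**Claim 2.** *The calls of a fixed script have gaps in $q$ distinct jobs with probability at most $\binom{2qT}{q}2^{-bq}$.*

*Proof.* Fix $q$ positions in the sequence of calls. We show that the calls at these positions are the present calls $(a,i,s_{a,i-1})$ of gaps in $q$ distinct jobs with probability at most $2^{-bq}$.

Condition on all calls of the script and their answers. The entries of $H$ that were not called remain independent and uniform. The chosen calls are now fixed triples $(a^j,i_j,g_j)$ for $1\le j\le q$. We may assume that the jobs $a^j$ are distinct and that all $i_j\ge2$.

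Condition also on all entries $H(a^j,i,\cdot)$ with $i\le i_j-2$, for every $j$. This determines the arguments

$$e_j=(a^j,\;i_j-1,\;s_{a^j,i_j-2}).$$

If some $e_j$ was called, the event fails. Otherwise the $e_j$ are $q$ distinct entries on which we have not conditioned. The event requires $H(e_j)=g_j$ for all $j$, which has probability $2^{-bq}$. ∎

There are at most $2^{3\omega T}(mT)^{2q}$ scripts, and $\binom{2qT}{q}\le(2eT)^q$. By the two claims, the conclusion of the lemma fails with probability at most

$$2^{3\omega T}\left(2e\,m^2T^3\,2^{-b}\right)^q.$$

Our assumptions give $2e\,m^2T^3\le m^5\cdot2e\,b^3\le2^{5b/8}\cdot2^{b/8}$. So this probability is at most $2^{3\omega T-bq/4}\le2^{-b/4}$. ∎

It remains to construct an adversary under which many jobs can be completed only by being relayed.

**Theorem 2.** *Let $b\ge8\log m$, and let the input contain $\lfloor L/\alpha\rfloor$ jobs of length $\alpha$. For every reliable algorithm, possibly randomized and with collision detection, there are a function $H$ and an adaptive $f$-bounded adversary that force expected work*

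$$\Omega\big(B+mD(c)+m\min\{f,D(b)\}\big).$$

*Proof.* By Lemma 1, it suffices to force each of the last two terms separately. We treat them together.

- *Case I* concerns the term $mD(c)$. Put $\omega=w$ and $\kappa=c$.
- *Case II* concerns the term $m\min\{f,D(b)\}$. Put $\omega=1$ and $\kappa=b$.

Let $\mu=\max\{1,\alpha/\kappa\}$, $x=L/(\alpha\mu)$ and $r=\rho(x)$, so that $D(\kappa)=\alpha r$. Put $R=\lfloor r/4\rfloor$ in Case I, and $R=\lfloor\min\{r,f/\alpha\}/4\rfloor$ in Case II. In both cases the term to be forced is at most $m\alpha r$ and is $\mathcal O(m\alpha(R+1))$.

*Parameters.* If $R<8$, or $\alpha r\le\sqrt L$, or $m\alpha r\le L$, then the term is $\mathcal O(B)$. Assume that none of these holds. Then $r\ge32$ and $f\ge1$. With $y=rm/f>r$ we have $x\ge y^r\ge r^r$.

Put $h=\lfloor\alpha/4\rfloor$ and $T=Rh$. The numerical assumptions of Lemma 5 hold for the following reasons.

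- We have $\alpha r>\sqrt L\ge\sqrt x\ge r^2$. So $\alpha>32$ and $T\ge R\alpha/8\ge\alpha$.
- We have $x\le\kappa L/\alpha^2<\kappa r^2$. So $b\ge\kappa>r^{r-2}>256$. In particular, $\omega$ is finite and $\kappa=\lceil b/\omega\rceil$.
- We have $x\le\kappa L/\alpha^2<\kappa mr/\alpha$. So $T\le\alpha r<\kappa mr^2/x\le mb$.

*The adversary.* Divide the first $T$ rounds into $R$ stages of $h$ rounds. A machine is *heavy* for a job if it has made at least $h$ calls for it. At the start of any stage, each machine is heavy for fewer than $R$ jobs.

Let $P_1$ be the set of jobs of length $\alpha$, and let $\beta=2R^2m/f$. At the start of stage $j\ge2$, let $P_j$ consist of the $\lfloor|P_{j-1}|/\beta\rfloor$ jobs of $P_{j-1}$ with the fewest heavy machines. The adversary crashes every machine that is heavy for a job in $P_j$. By averaging, this takes at most $mR/\beta=f/(2R)$ crashes per stage, and at most $f/2$ in total.

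In Case II the adversary also crashes every machine that is about to transmit alone in the first $T$ rounds. This takes at most $T\le f/16$ further crashes. In both cases the adversary is $f$-bounded, and at least $m/4$ machines survive.

In Case I there are at most $2^{w+1}+1\le2^{3w}$ feedback values. In Case II the feedback is always silence or collision. So Lemma 5 applies in both cases.

*The protected jobs.* We claim that at the end of stage $j$, every machine has made fewer than $2h$ calls for each job in $P_j$. This is clear for $j=1$. For $j\ge2$, a machine that is heavy for the job at the start of the stage is crashed, so its count stays below $2h$ by induction. Any other machine starts below $h$ and adds at most $h$ calls. This proves the claim.

Since $2h\le\alpha/2$, every job of $P_R$ that is performed by round $T$ is relayed.

Next we bound $|P_R|$. We have $2\beta\le y^2$ and $|P_1|\ge\mu x/2$, and so

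$$\frac{|P_1|}{(2\beta)^{R-1}}\ge\frac{\mu\,y^{r-2R}}{2}\ge\frac{\mu\,y^{r/2}}{2}>\mu r^2\ge16R^2\mu.$$

Rounding down a number that is at least $1$ loses at most a factor of $2$. By induction, $|P_j|\ge|P_1|/(2\beta)^{j-1}$ for all $j\le R$. Hence $|P_R|>16R^2\mu$.

*The work.* Fix any outcome of the coins. By Lemma 5, for at least half of all functions $H$ some job of $P_R$ is not performed by round $T$. By Fact 1 no machine has halted by then, so the work is at least $mT/4=\Omega(m\alpha R)$. Averaging over the coins and $H$ yields one function $H$ with expected work $\Omega(m\alpha R)$. ∎

### 4.2 Matching algorithms

Solo reports are fast, but each crash can waste a round. Chorus reports are slow, but they waste no rounds. Theorem 2 shows that nothing substantially better than the cheaper of the two is possible.

**Theorem 3.** *For every $b\ge1$, there are reliable deterministic algorithms that do not know $f$ and that perform the following work against an adaptive $f$-bounded adversary:*

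1. *$\mathcal O(B+mD(c)+m\min\{f,L\})$ without collision detection;*
2. *$\mathcal O(B+mD(c)+m\min\{f,D(b)\})$ with collision detection.*

*For $b\ge8\log m$, both bounds are optimal in the worst case over inputs with given $L$ and $\alpha$, even among reliable randomized algorithms.*

*Proof.* The first bound follows from Theorem 1 with solo reports and the rule stated after its proof.

For the second bound, run ThinLad with solo reports in odd rounds, and run a separate copy with chorus reports in even rounds. All machines halt when either copy halts. Each copy sees a pattern of at most $f$ crashes. By Theorem 1 and Fact 2, the copies on their own would take work

$$\mathcal O(B+mD(c)+mf)\qquad\text{and}\qquad\mathcal O(B+mD(b)),$$

respectively. The combination takes at most twice the smaller of these, plus $\mathcal O(m)$.

Optimality follows from Theorem 2 and Lemma 2, since an algorithm for the channel without collision detection also runs on the channel with it. ∎

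## 5 Randomization against a non-adaptive adversary

A non-adaptive adversary cannot aim at the least replicated jobs. Random crashes nevertheless delay some of them. Combined with Lemma 5, this shows that large states still have a price. We determine it for one family of inputs, on which $B=\Theta(m^2)$.

Let $\mathrm{tw}(0)=1$ and $\mathrm{tw}(i+1)=2^{\mathrm{tw}(i)}$. Let $\log^*z$ be the least $i$ with $\mathrm{tw}(i)\ge z$.

**Theorem 4.** *Consider $m$ jobs of length $m$, with $b\ge8\log m$ and $f=\lfloor m/2\rfloor$, and put $z=\min\{c,m\}$. On either channel, every reliable algorithm has expected work $\Omega(m^2(1+\log^*z))$ for some $H$ and some non-adaptive $f$-bounded adversary. This bound is attained if there is collision detection or $w\ge\lceil\log m\rceil$.*

*Proof. Lower bound.* Put $R=\lfloor(\log^*z)/4\rfloor$. By Lemma 1 we may assume that $R\ge16$. Define $y_1=R$ and $y_{j+1}=2^{2^{y_j}}$. Then $y_R\le\mathrm{tw}(3R-2)$ and $z>\mathrm{tw}(4R-1)$, so $R\le y_R\le\log z$.

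Use $R$ stages of $h=\lfloor m/4\rfloor$ rounds, let $T=Rh$, and define heavy machines as before. For each stage $j\ge2$, *mark* every machine independently with probability $1/(8R)$. A machine crashes at the start of the first stage for which it is marked. This pattern is drawn in advance.

By Markov's inequality, more than $f$ machines are marked with probability at most $1/4$. In that event the adversary uses the empty pattern instead. We analyse the unmodified pattern and discard this event at the end.

Let $P_1$ contain all jobs. Let $P_j$ contain those jobs of $P_{j-1}$ all of whose heavy machines, at the start of stage $j$, are marked for stage $j$. As in Theorem 2, every job of $P_R$ that is performed by round $T$ is relayed.

Condition on $H$, the coins and the marks for stages before $j$. Suppose that $|P_{j-1}|\ge m/y$, where $y=y_{j-1}$. Each machine is heavy for fewer than $R$ jobs. So at least half of the jobs in $P_{j-1}$ have at most $d=2Ry$ heavy machines. Each of these shares a heavy machine with at most $d(R-1)$ other jobs. A greedy choice therefore finds at least $m/(4R^2y^2)$ of them whose sets of heavy machines are pairwise disjoint.

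The chosen jobs enter $P_j$ independently, each with probability at least $(8R)^{-2Ry}$. Since $16\le R\le y$, the expected number that enter is at least

$$\frac{m}{4y^4(8y)^{2y^2}}\ge\frac{2m}{2^{2^y}}=\frac{2m}{y_j}.$$

By Chebyshev's inequality, $|P_j|<m/y_j$ has conditional probability at most $2y_j/m$. Summing over the stages, we get $|P_R|\ge m/\log z$ except with probability at most $2(\log z)^2/z\le1/8$.

Lemma 5 applies with $\omega=w$, because $b\ge c\ge z\ge256$ and $m\le T\le mb$. Except with probability $2^{-b/4}$, the number of relayed jobs is below

$$16R^2\max\{1,m/c\}=16R^2m/z<m/\log z.$$

So with probability at least $1/2$, at most $f$ machines crash and some job is not performed by round $T$. By Fact 1 the work is then at least $mT/2=\Omega(m^2R)$. Averaging fixes one function $H$ and one crash pattern.

*Upper bound.* Repeat the following epoch while the number $u$ of unconfirmed jobs exceeds $m/z=\max\{1,m/c\}$. Every machine performs a uniformly random unconfirmed job. The next $m$ rounds are used to confirm jobs. With collision detection, the machines that performed job $a$ transmit in round $a$. Otherwise, machine $v$ transmits the index of its job in round $v$.

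Afterwards, run Part 3 of ThinLad with solo reports, treating each job as a bundle. This takes work $\mathcal O(m^2)$, including wasted rounds. Every epoch confirms some job, so the algorithm is reliable.

Put $y=m/u\ge1$. At least $m/2$ machines, fixed in advance, never crash. So a given job stays unconfirmed in an epoch with probability at most $(1-1/u)^{m/2}\le e^{-y/2}$. By Markov's inequality, with probability at least $1-e^{-1/4}>1/5$ the epoch raises $y$ to at least $ye^{y/4}$.

The value of $y$ never decreases. A constant number of such successful epochs bring it to $16$, and from then on any two of them raise $y$ to at least $2^y$. So the expected number of epochs is $\mathcal O(1+\log^*z)$, and each takes work at most $2m^2$. ∎

## 6 Comparison

Fix $m$, $b$, $w$ and the type of channel. Define the *price of non-oblivious jobs* as the supremum, over $L$, $\alpha$ and $f$, of the ratio between the optimal worst-case work for non-oblivious and for oblivious jobs, against an adaptive adversary.

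Let $\Lambda(z)$ be the largest integer $r\ge1$ with $r^r\le z$. For large $z$ we have $\Lambda(z)=\Theta(\log z/\log\log z)$.

**Corollary 2.** *Let $b\ge8\log m$. With collision detection, the price of non-oblivious jobs is $\Theta(\Lambda(\min\{b,m\}))$ for every $w$. Without collision detection, it is $\Theta(\Lambda(\min\{c,m\}))$.*

*Proof.* For the upper bounds, take any $\kappa\ge1$. Put $z=\min\{\kappa,m\}$ and $t=\max\{1,\,L/(m\alpha),\,L/\alpha^2\}$. The argument of $\rho$ in $D(\kappa)$ is $\min\{L/\alpha,\,\kappa L/\alpha^2\}\le zt$. By Fact 2,

$$mD(\kappa)\le m\alpha\big(\rho(z)+\lceil\log t\rceil\big)=\mathcal O\big(m\alpha\Lambda(z)+m\alpha\sqrt t\big)=\mathcal O\big(B\,\Lambda(z)\big).$$

Apply this to Table 1, with $\kappa=b$ when there is collision detection and $\kappa=c$ otherwise. In the first case we also use $D(c)\le D(b)$.

For the lower bounds, take $f=\lfloor m/2\rfloor$, so that $\rho(x)=\Theta(\Lambda(x))$ for $x\ge1$.

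With collision detection, take $\alpha=\lceil\sqrt m\rceil$ and $L=\alpha^2$. Then $B=\Theta(m\alpha)$ and $D(b)=\alpha\rho(\min\{b,\alpha\})=\mathcal O(f)$. The ratio is $\Omega(\Lambda(\min\{b,\sqrt m\}))=\Omega(\Lambda(\min\{b,m\}))$.

Without collision detection, take $\alpha=m$ and $L=m^2$. Oblivious jobs then cost $\Theta(m^2)$, while $mD(c)=m^2\rho(\min\{c,m\})$. ∎

The two channels thus measure a state in different units. Without collision detection, the price depends on the number of messages that the state fills. For $c=1$ we recover the equivalence stated in [12, Corollary 1]. With collision detection, it depends on the number of bits, because on the hardest inputs the adversary can afford to suppress every lone transmission.

## 7 Conclusions

We have shown that collision detection separates oblivious from non-oblivious jobs. For black-box jobs with states of at least $8\log m$ bits, we have determined the worst-case work against an adaptive adversary on both channels, up to constant factors. Neither randomization nor coded checkpoints improve on replication followed by plain checkpoints.

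Three questions remain open. Our lower bound does not cover states shorter than $8\log m$ bits, where machines might profitably guess a state. Our bounds for non-oblivious jobs are tight for given $L$ and $\alpha$, and one could ask for the optimum on each individual set of lengths. Finally, Theorem 4 covers one family of inputs, and the general trade-off against a non-adaptive adversary is still to be found.
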